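\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of neural collapse\\ with unconstrained features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon, Parshall and Pi account for neural collapse in the \textit{unconstrained features model} with two theorems: linearized gradient flow amplifies a certain subspace, and within that subspace, true gradient flow leads to collapse.
We give short, self-contained proofs of both, with the original hypotheses and constants.
An energy inequality replaces the spectral decomposition behind the first theorem, and one explicit trajectory gives all three parts of the second.
\end{abstract}

\section{Introduction}

Suppose a classifier $x\mapsto\arg\max(Wh(x)+b)$ is trained on $N$ examples from each of $C$ classes, where the feature map $h$ is a neural network with values in $\mathbb{R}^p$.
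Papyan, Han and Donoho~\cite{PapyanHD:20} found that prolonged training tends to produce a rigid geometry, known as \textbf{neural collapse}.
The features of each class merge into one point, these $C$ points form a regular simplex, and the rows of $W$ align with the centered vertices of that simplex.

Mixon, Parshall and Pi~\cite{MixonPP:20} studied this behavior by treating the training features as free variables.
Their Theorem~2 says that linearized gradient flow expands one subspace exponentially while the orthogonal component stays bounded.
They prove it by diagonalizing a time-dependent operator on pairs of matrices, which involves a self-adjointness check, five eigenspaces and a dimension count.
Their Theorem~3 says that the true flow preserves this subspace and, under a rank condition, converges within it to a strong form of neural collapse.
Its proof shows that the gradient is tangent to the subspace, derives and diagonalizes a Riccati equation for $WW^\top$, and then diagonalizes $W$ to obtain a limit.
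We are not aware of a later simplification of either proof.
Kothapalli's survey~\cite{Kothapalli:23} refers to~\cite{MixonPP:20} for the proof of the growth estimate, and Zhou et al.~\cite{ZhouLWZJJ:23} use the same five eigenspaces to treat a different loss.

Our proof of the growth estimate rests on a sign.
Orthogonal to the expanding subspace, the centered classifier is a negative multiple of the centered class means.
Their interaction can therefore only decrease the norm, and the one remaining term is integrable in time.
Two ingredients here are familiar from matrix factorization: bounding the error outside a signal subspace~\cite{StogerS:21}, and tracking the sum of the two factors~\cite{YeD:21}.

For the convergence theorem, we write down a curve and check that it solves the equation.
The curve is the decoupled solution found by Saxe, McClelland and Ganguli~\cite[Section~1.3]{SaxeMG:14} for linear networks without bias; see Min and Vidal~\cite{MinV:25} for a recent account of such closed forms.
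That solution requires the initial singular vectors to be aligned with those of the target.
In our setting, this is automatic throughout the subspace, because all singular values of the label matrix are equal.
Moreover, the bias evolves independently there.

The next section sets up the model and records the one computation that both proofs share.
Section~3 proves the two theorems, which carry the same numbers as in~\cite{MixonPP:20}, and Section~4 discusses what has been simplified.
Beyond matrix algebra and calculus, we use only the singular value decomposition and the uniqueness of solutions to differential equations with smooth right-hand side.

\section{Gradient flow with unconstrained features}

Collect the training features, class by class, as the columns of $H\in\mathbb{R}^{p\times CN}$.
The one-hot labels are then the columns of $I_C\otimes1_N^\top$.
Put
\[
Q:=\frac{1}{\sqrt{N}}I_C\otimes 1_N^\top,
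\qquad
J:=\frac{1}{C}1_C1_C^\top,
\qquad
P:=I_C-J.
\]
Then $J$ and $P$ are complementary orthogonal projections, and
\begin{equation}
\label{eq.Q}
QQ^\top=I_C,
\qquad
Q1_{CN}=\sqrt{N}1_C,
\qquad
1_{CN}^\top=\sqrt{N}1_C^\top Q.
\end{equation}
In the \textbf{unconstrained features model}, one minimizes the empirical risk
\[
R_e(H,W,b):=\frac{1}{2}\|A\|_F^2,
\qquad
A:=WH+\tilde{A},
\qquad
\tilde{A}:=b1_{CN}^\top-\sqrt{N}Q
\]
over all $H\in\mathbb{R}^{p\times CN}$, $W\in\mathbb{R}^{C\times p}$ and $b\in\mathbb{R}^C$.
For $Z=(H,W,b)$, the \textit{gradient flow} $Z'=-\nabla R_e(Z)$ reads
\begin{equation}
\label{eq.flow}
H'=-W^\top A,
\qquad
W'=-AH^\top,
\qquad
b'=-A1_{CN}.
\end{equation}
Dropping the term $WH$ from $A$ gives what we call the \textit{linearized flow}:
\begin{equation}
\label{eq.linearized}
H'=-W^\top\tilde{A},
\qquad
W'=-\tilde{A}H^\top,
\qquad
b'=-\tilde{A}1_{CN}.
\end{equation}

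The matrix written $\frac{1}{\sqrt{N}}(W\otimes1_N)^\top$ in~\cite{MixonPP:20} equals $W^\top Q$.
In our notation, \textbf{strong neural collapse} therefore means
\begin{equation}
\label{eq.snc}
\tag{SNC}
WW^\top=\sqrt{N}P,
\qquad
H=W^\top Q,
\qquad
b=\frac{1}{C}1_C,
\end{equation}
and the subspaces identified in~\cite{MixonPP:20} are
\[
T:=\{(H,W):H=W^\top Q,~1_C^\top W=0\},
\qquad
S:=T\times\operatorname{span}\{1_C\}.
\]
On $S$, the linearized flow simply dilates $(H,W)$:

\begin{lemma}\label{lem.dilation}\
\begin{itemize}
\item[(a)]
For every $b$, we have $-\tilde{A}1_{CN}=N1_C-CNb$.
\item[(b)]
If $(H,W,b)\in S$, then $H1_{CN}=0$ and $(-W^\top\tilde{A},-\tilde{A}H^\top)=\sqrt{N}(H,W)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $Q1_{CN}=\sqrt{N}1_C$.
In (b), we have $W^\top b=0$ and $H1_{CN}=\sqrt{N}W^\top1_C=0$, so the term $b1_{CN}^\top$ contributes to neither product.
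This leaves $-W^\top\tilde{A}=\sqrt{N}W^\top Q=\sqrt{N}H$ and $-\tilde{A}H^\top=\sqrt{N}QQ^\top W=\sqrt{N}W$.
\end{proof}

\section{Initial growth and eventual collapse}

We begin with the linearized flow.
Equip pairs of matrices with the Euclidean norm given by $\|(H,W)\|_E^2:=\|H\|_F^2+\|W\|_F^2$, and write $\Pi_T$ and $\Pi_{T^\perp}$ for the orthogonal projections onto $T$ and $T^\perp$.

\begin{theorem}
\label{thm.growth}
Start the linearized flow \eqref{eq.linearized} at any point of the form $(H_0,W_0,0)$.
Then for every $t\geq0$, we have $b(t)=\frac{1-e^{-CNt}}{C}1_C$ and
\[
\|(H(t),W(t))-e^{\sqrt{N}t}\,\Pi_T(H_0,W_0)\|_E
\leq e^{1/(C\sqrt{N})}\,\|\Pi_{T^\perp}(H_0,W_0)\|_E.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem.dilation}(a) gives the formula for $b$.
By \eqref{eq.Q}, it follows that $b1_{CN}^\top=\sqrt{N}(1-e^{-CNt})JQ$, and so $(H,W)$ obeys the linear system
\[
H'=W^\top BQ,
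\qquad
W'=BQH^\top,
\qquad
B:=\sqrt{N}(P+e^{-CNt}J).
\]
By Lemma~\ref{lem.dilation}(b), the curve $e^{\sqrt{N}t}\,\Pi_T(H_0,W_0)$ solves this system too.
After subtracting it, we may assume that $(H_0,W_0)\in T^\perp$.

Put $X:=P(W+QH^\top)$.
The pair $(X^\top Q,X)$ lies in $T$, and its inner product with $(H,W)$ is $\langle X,QH^\top+W\rangle=\|X\|_F^2$.
Hence $X(0)=0$.
Since $X'=PB(QH^\top+W)=\sqrt{N}X$, we conclude that $X$ vanishes identically, that is, $PQH^\top=-PW$.
The energy $f:=\|(H,W)\|_E^2$ therefore satisfies
\begin{align*}
f'
=4\langle W,BQH^\top\rangle
&=-4\sqrt{N}\|PW\|_F^2+4\sqrt{N}e^{-CNt}\langle W,JQH^\top\rangle\\
&\leq2\sqrt{N}e^{-CNt}f.
\end{align*}
The last step uses $\langle W,JQH^\top\rangle\leq\|W\|_F\|H\|_F\leq f/2$, which holds because $J$ and $Q$ have operator norm $1$.
Integrating gives
\[
f(t)\leq f(0)\exp\Big(\int_0^\infty2\sqrt{N}e^{-CNs}\,ds\Big)=e^{2/(C\sqrt{N})}f(0).
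\qedhere
\]
\end{proof}

We now turn to the true flow on $S$.

\begin{theorem}
\label{thm.collapse}
Let $Z=(H,W,b)$ be the gradient flow \eqref{eq.flow} started at $Z_0=(H_0,W_0,b_0)\in S$, and write $b_0=\frac{1-\alpha}{C}1_C$ with $\alpha\in\mathbb{R}$.
\begin{itemize}
\item[(a)]
The trajectory exists and lies in $S$ for all $t\geq0$.
\item[(b)]
Its components satisfy
\[
W'=\sqrt{N}W-WW^\top W,
\qquad
H=W^\top Q,
\qquad
b(t)=\frac{1-\alpha e^{-CNt}}{C}1_C.
\]
\item[(c)]
As $t\to\infty$, we have $W(t)W(t)^\top\to\sqrt{N}(I_C-\Pi)$, where $\Pi$ is the orthogonal projection onto $\ker W_0^\top$.
When $\operatorname{rank}W_0\geq C-1$, the trajectory converges to a point that satisfies \eqref{eq.snc}.
\end{itemize}
\end{theorem}

\begin{proof}
We construct the solution.
Take a compact singular value decomposition $W_0=U\Sigma_0V^\top$, so that $\Sigma_0$ is positive diagonal and $UU^\top=I_C-\Pi$.
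(If $W_0=0$, the factors are empty.)
Define a positive diagonal matrix $\Sigma(t)$ for $t\geq0$ by
\[
\Sigma(t)^{-2}:=e^{-2\sqrt{N}t}\,\Sigma_0^{-2}+\frac{1-e^{-2\sqrt{N}t}}{\sqrt{N}}\,I.
\]
Then $(\Sigma^{-2})'=2I-2\sqrt{N}\Sigma^{-2}$, or equivalently, $\Sigma'=\sqrt{N}\Sigma-\Sigma^3$.
Thus $W:=U\Sigma V^\top$ satisfies the first equation in (b), and we define $H$ and $b$ by the other two.
The resulting curve starts at $Z_0$, and it lies in $S$ because $W(t)$ has the same column space as $W_0$.
Since $A=WH+\tilde{A}$ and $HH^\top=W^\top W$, Lemma~\ref{lem.dilation} gives
\begin{align*}
-AH^\top&=\sqrt{N}W-WW^\top W=W',\\
-W^\top A&=\sqrt{N}H-W^\top WH=(W')^\top Q=H',\\
-A1_{CN}&=N1_C-CNb=b'.
\end{align*}
By uniqueness, our curve is the gradient flow, which proves (a) and (b).

For (c), note that $\Sigma(t)\to N^{1/4}I$.
Hence $Z(t)$ converges, and its limit has $WW^\top=\sqrt{N}UU^\top=\sqrt{N}(I_C-\Pi)$, $H=W^\top Q$ and $b=\frac{1}{C}1_C$.
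If $\operatorname{rank}W_0\geq C-1$, then the column space of $W_0$ is all of $1_C^\perp$, so $UU^\top=P$ and \eqref{eq.snc} holds.
\end{proof}

\section{Discussion}

We have recovered both theorems of~\cite{MixonPP:20} from the three identities in \eqref{eq.Q}.
The proof of Theorem~\ref{thm.collapse} needs no separate invariance argument, no Riccati equation, and no argument that the eigenvectors of an evolving matrix stay fixed.
The only matrix it decomposes is $W_0$.

The proof of Theorem~\ref{thm.growth} dispenses with the five eigenspaces, and it does not depend on their existence.
Indeed, replace $-\tilde{A}$ in the equations for $H$ and $W$ by $\sqrt{N}PQ+D(t)$, where $D$ is any continuous matrix function with $PD=0$ and $DQ^\top P=0$.
The resulting operators need not commute at different times.
Nevertheless, they still act on $T$ as multiplication by $\sqrt{N}$, and we still have $X'=\sqrt{N}X$.
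The same argument then gives the estimate with constant $\exp(\int_0^\infty\|D(t)\|_{\mathrm{op}}\,dt)$.

As in~\cite{MixonPP:20}, the first theorem concerns the linearized flow and the second concerns initializations exactly in $S$.
We have not addressed the question raised there of how far the true flow strays from $S$ after a small random initialization.
Is there an equally short energy argument that controls this distance for all time?

\end{document}
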